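# On Lipschitz Splittings of the Level Sum: a Characterization of Hilbert Spaces and a Converse to Kirszbraun's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Banach space X is isomorphic to a Hilbert space if and only if, for every equivalent norm g and every ε > 0, the infimum defining the level sum of g and the given norm is attained within ε by a Lipschitz map on the unit ball. We deduce that X-valued Lipschitz maps extend from finite subsets of X to larger finite subsets, with a uniformly bounded loss in the constant, if and only if X is isomorphic to a Hilbert space or is an $\mathcal L_\infty$-space.

## 1. Introduction

Let $X$ be a real Banach space with closed unit ball $B$. Two convex functions $g,k$ on $X$ determine the family of problems
$$(\mathcal P_z)\qquad\text{minimize}\quad g(x)\vee k(z-x)\quad\text{for}\quad x\in X,$$
where $\vee$ stands for the maximum. The value $m(z)$ of $(\mathcal P_z)$ is the *level sum* $(g\underset{t}{+}k)(z)$. Traoré and Volle [22] gave a qualification condition under which $m$ is subdifferentiable, and another under which, in a reflexive space, every $(\mathcal P_z)$ has a solution. We take up the sensitivity question that comes next. Can solutions be chosen to depend on $z$ in a Lipschitz way?

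Call $(g,k)$ *admissible* if $g$ is convex, proper and lower semicontinuous, while $k:X\to\mathbb R$ is convex, bounded on bounded sets, and tends to $+\infty$ with $\|x\|$. Then $m$ is finite, and both qualification conditions of [22] hold.

Exact solutions may jump even in $\mathbb R^3$ (Example 5.3), so a tolerance is needed. An *$\varepsilon$-splitting* of $(g,k)$ on $\Omega\subset X$ is a map $u:\Omega\to X$ such that
$$g(u(z))\vee k(z-u(z))\le m(z)+\varepsilon\qquad(z\in\Omega).$$
A partition of unity gives continuous $\varepsilon$-splittings in every Banach space. Lipschitz ones are another matter. We call $X$ *Hilbertian* if it is isomorphic to a Hilbert space.

**Theorem 1.1.** *For a real Banach space $X$ the following are equivalent.*

*(a) $X$ is Hilbertian.*

*(b) Every admissible pair has a Lipschitz $\varepsilon$-splitting on every ball, for every $\varepsilon>0$.*

*(c) For every equivalent norm $g$ and every $\varepsilon>0$, the pair $(g,\|\cdot\|)$ has a Lipschitz $\varepsilon$-splitting on $B$.*

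*(d) For every nonempty bounded closed convex set $C$ and every $\varepsilon>0$, there is a Lipschitz map $u:B\to C$ with $\|z-u(z)\|\le d(z,C)+\varepsilon$ on $B$.*

The Lipschitz constants may depend arbitrarily on the data and on $\varepsilon$. This freedom lets us apply the theorem to extension problems. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends with the same constant. Consider the following weak form of that property.

**(K)** *There is $\lambda$ such that, for all finite sets $A\subset A'\subset X$, every map $f:A\to X$ has an extension $A'\to X$ with Lipschitz constant at most $\lambda\operatorname{Lip}(f)$.*

**Theorem 1.2.** *A real Banach space satisfies (K) if and only if it is Hilbertian or an $\mathcal L_\infty$-space.*

The $\mathcal L_\infty$-spaces are the spaces whose bidual is injective [12], and we use only this description.

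The sufficiency parts of both theorems use standard methods. The new content is the necessity, for which the closest earlier results are as follows.

Lindenstrauss's linearization of retractions [11] and the complemented subspaces theorem [13] show that a reflexive space is Hilbertian if all its closed subspaces are Lipschitz retracts. That argument does not apply directly here, since neither differentiation nor rescaling removes a fixed error on a bounded set. Moduli of continuity of almost best approximations in $L_p$ were studied by Al'brecht [1]. In general Banach spaces, continuous decompositions along cones are obtained in [7], and selections that are pointwise Lipschitz on a dense set in [15].

As for extension, Schönbeck [21] proved that a strictly convex space in which Kirszbraun's theorem holds with constant $1$ is a Hilbert space. Obstructions to extension between $L_p$ and Hilbert space appear in [9] and [16]. Castillo and Plichko [6] showed that the analogous property for linear operators forces $X$ to be an $\mathcal L_\infty$-space or to have type $2-\varepsilon$ and cotype $2+\varepsilon$ for all small $\varepsilon>0$. For Lipschitz maps, Theorem 1.2 replaces the second alternative by "Hilbertian", which makes the dichotomy a characterization.

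Theorem 1.1 is proved in Sections 3 and 4, and Theorem 1.2 in Sections 6 and 7.

## 2. Background from the Local Theory of Banach Spaces

We write $|\cdot|$ for Euclidean norms, $(e_i)$ for the canonical basis of $\mathbb R^n$, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\gamma$ for a standard Gaussian vector in $\mathbb R^n$. For a linear map $P:\mathbb R^n\to X$ set
$$\ell(P)=(\mathbb E\|P\gamma\|^2)^{1/2},\qquad \sigma(P)=\Big(\sum_i\|Pe_i\|^2\Big)^{1/2},$$
$$\pi(P)=\min\{\|S\|_{HS}: S\in\mathbb R^{n\times n},\ \|Ph\|\le|Sh|\text{ for all }h\}.$$
The last quantity is the 2-summing norm. One has $\|P\|\le\ell(P)$ and $\sigma(P)\le\pi(P)\le\sqrt n\,\|P\|$. Moreover,
$$\|Ph\|\le\sum_i|S_ih|\ \text{ for all }h\quad\Longrightarrow\quad\pi(P)\le\sum_i\|S_i\|_{HS}.\tag{1}$$
To see this, put $t_i=\|S_i\|_{HS}$, discard zero terms, take $S^*S=(\sum t_i)\sum t_i^{-1}S_i^*S_i$, and use the Cauchy–Schwarz inequality.

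For a map $f:\mathbb R^n\to X$ that is square integrable for the Gaussian measure, define the linear map
$$\hat fh=\mathbb E[\langle\gamma,h\rangle f(\gamma)].$$
If $f$ is linear, then $\hat f=f$.

We say that $X$ *contains $\ell_1^n$ uniformly* if for every $n$ there is a linear $Q:\mathbb R^n\to X$ with $\frac12\|h\|_1\le\|Qh\|\le\|h\|_1$. Taking disjointly supported blocks shows that this property passes to subspaces of finite codimension.

**Theorem 2.1.** ([19], [8]; see also [20], Chapter 2.) *Let $X$ be infinite dimensional and not contain $\ell_1^n$ uniformly. There is $\kappa$ such that, for every $n$:*

*(i) $\ell(\hat f)\le\kappa(\mathbb E\|f(\gamma)\|^2)^{1/2}$ for every square integrable $f:\mathbb R^n\to X$;*

*(ii) there are operators $U:\ell_2^n\to X$ and $U':X\to\ell_2^n$ with $U'U=I$ and $\|U\|\|U'\|\le\kappa$.*

**Theorem 2.2.** (Kwapień [10].) *If there is $c$ such that $c^{-1}\sigma(P)\le\ell(P)\le c\,\sigma(P)$ for all $n$ and all linear $P:\mathbb R^n\to X$, then $X$ is Hilbertian.*

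Recall that $X$ is superreflexive if and only if it has an equivalent uniformly convex norm (see [4], Appendix A).

**Theorem 2.3.** (Brunel–Sucheston [5]; see also [17], Section 2.) *If $X$ is not superreflexive, there is a norm on the finitely supported real sequences with the following properties. Inserting or deleting zeros does not change it. Replacing two consecutive terms by their sum does not increase it. Every finite dimensional subspace embeds linearly in $X$ with distortion at most $2$.*

**Theorem 2.4.** ([11]; [4], Theorem 7.2.) *Let $f$ be a Lipschitz map from a Banach space $Z$ into a dual Banach space, and let $f$ be linear on a closed subspace $W$. Then $f|_W$ has a linear extension to $Z$ of norm at most $\operatorname{Lip}(f)$.*

Finally, let $X$ be infinite dimensional. For a finite dimensional subspace $E$, intersecting the kernels of finitely many almost norming functionals gives a closed subspace $X_E$ of finite codimension with
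$$\|x\|\le2\|x+y\|\qquad(x\in E,\ y\in X_E).$$
Call two linear maps into $X$ *transversal* if $\|x\|\vee\|y\|\le3\|x+y\|$ for all $x$ in the range of the first and $y$ in the range of the second. Dvoretzky's theorem, applied in $Y\cap X_E$, gives the following fact.

**(D)** *Given a closed subspace $Y$ of finite codimension, a linear map of finite rank into $X$, and $n\in\mathbb N$, there is a linear $j:\mathbb R^n\to Y$ transversal to that map, with $\frac12|h|\le\|jh\|\le|h|$.*

## 3. Existence of Regular Splittings of the Level Sum

**Proposition 3.1.** *If $X$ is superreflexive, every admissible pair has a uniformly continuous $\varepsilon$-splitting on every ball $\Omega$, for every $\varepsilon>0$.*

**Proof.** Let $N$ be an equivalent uniformly convex norm, and put $F(z,x)=g(x)\vee k(z-x)$. The function $m$ is bounded on $\Omega$. Since $k$ is coercive, there is $r>0$ such that
$$m(z)=\inf_{N(x)\le r}F(z,x)\qquad(z\in\Omega).$$
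Since $k$ is Lipschitz on bounded sets, there is $L$ such that $F(z,x)\le F(z',x)+L\|z-z'\|$ for $z,z'\in\Omega$ and $N(x)\le r$. In particular $m$ is Lipschitz on $\Omega$.

By reflexivity, $\Phi(z,x)=F(z,x)+\varepsilon r^{-2}N(x)^2$ has a minimizer $u(z)$ on $\{N\le r\}$. The map $u$ is an $\varepsilon$-splitting. If $x=u(z)$ and $x'=u(z')$, then $\Phi(z,x')\le\Phi(z,x)+2L\|z-z'\|$. Comparing $\Phi(z,x)$ with the value at the midpoint gives
$$\frac{N(x)^2+N(x')^2}{2}-N\Big(\frac{x+x'}2\Big)^2\le\frac{Lr^2}{\varepsilon}\|z-z'\|.$$
As $N^2$ is uniformly convex on bounded sets, $u$ is uniformly continuous. □

The next lemma is classical; see [4], Chapter 2.

**Lemma 3.2.** *Suppose there is $\lambda$ such that every Lipschitz map $f$ from a subset of $X$ into $X$ extends to $X$ with constant at most $\lambda\operatorname{Lip}(f)$. Then every uniformly continuous map $u$ from a ball of $X$ into $X$ is a uniform limit of Lipschitz maps.*

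**Proof.** Let $\omega$ be the modulus of continuity of $u$. Subdividing segments shows that $u$ is $2\omega(\delta)/\delta$-Lipschitz on a maximal $\delta$-separated subset of the ball. The extension of this restriction differs from $u$ by at most $(1+2\lambda)\omega(\delta)$. □

**Proof of (a) ⇒ (b) in Theorem 1.1.** We may assume that $X$ is a Hilbert space. Take $u$ from Proposition 3.1. By Kirszbraun's theorem and Lemma 3.2, there is a Lipschitz map $v$ within $\eta$ of $u$.

Let $(w(z),t(z))$ be the metric projection of $(v(z),m(z)+\varepsilon)$ onto the epigraph of $g$ in $X\oplus_2\mathbb R$. This is a Lipschitz function of $z$. It lies within $\eta$ of $(u(z),m(z)+\varepsilon)$, because the latter point belongs to the epigraph. Thus $g(w(z))\le m(z)+\varepsilon+\eta$ and $\|w(z)-u(z)\|\le\eta$. Since $k$ is Lipschitz on bounded sets, $w$ is a $2\varepsilon$-splitting for small $\eta$. □

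Statement (c) is a special case of (b). So is (d), with $g$ the indicator function of $C$ and $k=\|\cdot\|$.

## 4. Lipschitz Splittings and the Geometry of the Space

Throughout this section $X$ is infinite dimensional and satisfies (c) or (d). We show that $X$ is Hilbertian.

**Lemma 4.1.** *For every nonempty bounded closed convex symmetric set $C$ and every $\varepsilon>0$, there is a Lipschitz map $u:X\to X$ such that $d(u(z),C)<\varepsilon$ for all $z$, and $\|z-u(z)\|\le2$ whenever $d(z,C)\le1$.*

**Proof.** The set $\Omega=\{d(\cdot,C)\le1\}$ is the unit ball of an equivalent norm, so the radial retraction onto it is Lipschitz. It therefore suffices to define $u$ on $\Omega$. By scaling, our hypothesis holds on every ball centred at $0$.

Under (d), use the tolerance $1$. Under (c), let $g$ be the gauge of $U=\{d(\cdot,C)\le\varepsilon/2\}$. Then $m\le1$ on $\Omega$. A Lipschitz $\eta$-splitting thus satisfies $u(z)\in(1+\eta)U$ and $\|z-u(z)\|\le1+\eta$ on $\Omega$. Take $\eta$ small. □

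The next lemma produces constants that do not depend on the dimension.

**Lemma 4.2.** *For every $\varepsilon\in(0,1]$ there are a closed subspace $Y$ of finite codimension and a number $L$ with the following property.*

*Let $P,Q:\mathbb R^n\to Y$ be transversal. Let $K\subset\mathbb R^n$ be nonempty, compact, convex and symmetric, with $P(K)\cup Q(K)\subset B$. Then there are a separable closed subspace $M\subset X$, an operator $T:M\to X$ with $\|T\|\le12$, and bounded Borel maps*
$$f:\mathbb R^n\to X,\qquad c:\mathbb R^n\to M,\qquad a:\mathbb R^n\to K$$
*such that:*

*(i) $\|f(h)-f(h')\|\le L\|Ph-Ph'\|$ and $\|f(h)-c(h)\|\le\varepsilon$ for all $h,h'$;*

*(ii) $Qa(h)=Tc(h)$ for all $h$;*

*(iii) $\|Ph-Pa(h)\|\le\varepsilon$ for $h\in K$.*

**Proof.** Suppose the lemma fails for some $\varepsilon$. We choose inductively data $(P_i,Q_i,K_i)$ for which the conclusion fails with $L=i$. Writing $E_i$ for the sum of the ranges of $P_i$ and $Q_i$, we can require
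$$E_i\subset\bigcap_{l<i}X_{E_1+\dots+E_l}.$$
Let $M$ be the closed span of the $E_i$. The partial sum projections on $M$ have norm at most $2$, so the coordinate projections $\Pi_i:M\to E_i$ have norm at most $4$.

Put $t=13/\varepsilon$ and $C_i=(tP_i+Q_i)(K_i)$, and let $C$ be the closed convex hull of $\bigcup_iC_i$. Then $C$ is symmetric, $C\subset(t+1)B$, and $\Pi_i(C)=C_i$. Take $u$ from Lemma 4.1. Fix $i\ge t\operatorname{Lip}(u)$ and drop this index from $P,Q,K,\Pi$.

Set $f(h)=u(tPh)$. Choose a dense sequence $(c_l)$ in $C$ and points $a_l\in K$ with $\Pi c_l=(tP+Q)a_l$. Put $c(h)=c_l$ and $a(h)=a_l$, where $l$ is the first index with $\|f(h)-c_l\|<\varepsilon$. These maps are bounded and Borel, and (i) holds with $L=i$.

Let $T$ be $\Pi$ followed by the projection onto the range of $Q$ along the range of $P$. Then $\|T\|\le12$, and (ii) holds.

If $h\in K$, then $d(tPh,C)\le\|Qh\|\le1$, so $\|tPh-c(h)\|\le3$. Applying $\Pi$ gives
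$$\|tPh-tPa(h)-Qa(h)\|\le12.$$
Hence $\|Ph-Pa(h)\|\le13/t=\varepsilon$. All the conclusions hold for the $i$-th data, a contradiction. □

**Proposition 4.3.** *$X$ does not contain $\ell_1^n$ uniformly.*

**Proof.** Suppose it does, and take $Y,L$ from Lemma 4.2 with $\varepsilon=1/30$. Let $n=2^d$, and index the coordinates of $\mathbb R^n$ by $\omega\in\{-1,1\}^d$. Let $K$ be the unit ball of $\ell_1^n$, and choose $Q:\mathbb R^n\to Y$ with $\frac12\|h\|_1\le\|Qh\|\le\|h\|_1$.

Define $b:\mathbb R^n\to\mathbb R^d$ by $b(h)=\sum_\omega h(\omega)\omega$. Put $P=d^{-1/2}jb$, where $j:\mathbb R^d\to Y$ is given by (D) and is transversal to $Q$. Apply Lemma 4.2 and write $b_\omega=b(a(e_\omega))$.

By (iii), $|\omega-b_\omega|\le2\varepsilon\sqrt d$. Therefore
$$\langle\omega,b_\omega\rangle\ge(1-2\varepsilon)d.\tag{2}$$
If $\omega$ and $\omega'$ differ only in coordinate $i$, then (i) and (ii) give
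$$|b_\omega(i)-b_{\omega'}(i)|\le\|a(e_\omega)-a(e_{\omega'})\|_1\le24\|c(e_\omega)-c(e_{\omega'})\|\le48(\varepsilon+L/\sqrt d).$$
Pairing such points, we see that the mean of $\omega_i\,b_\omega(i)$ over $\omega$ is at most $24(\varepsilon+L/\sqrt d)$. Summing over $i$ and using (2), we obtain $1\le26\varepsilon+24L/\sqrt d$. This is false for large $d$. □

Theorem 2.1 now applies. It lets us linearize the maps of Lemma 4.2 while keeping the errors small.

**Lemma 4.4.** *For every $\eta>0$ there are a closed subspace $Y$ of finite codimension and a number $L$ with the following property. If $P,Q:\mathbb R^n\to Y$ are transversal and $\ell(P),\ell(Q)\le1$, then there are linear maps $A:\mathbb R^n\to\mathbb R^n$ and $V:\mathbb R^n\to X$ such that*
$$\ell(P-PA)\le\eta,\qquad\ell(V)\le\eta,\qquad\|QAh\|\le\|Vh\|+L\|Ph\|\quad\text{for all }h.$$

**Proof.** The norm $\rho(h)=\|Ph\|\vee\|Qh\|\vee n^{-1/2}|h|$ satisfies $\mathbb E\rho(\gamma)^2\le3$. By the equivalence of Gaussian moments, $\mathbb E\rho(\gamma)^4\le c_0^2$ for an absolute constant $c_0$. Choose $r\ge1$, and then $\varepsilon\in(0,1]$, so that
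$$\kappa(r\varepsilon+2c_0/r)\le\eta,\qquad12\kappa r\varepsilon\le\eta.$$
These choices depend only on $\eta$ and $\kappa$. Let $Y,L_0$ be given by Lemma 4.2 for this $\varepsilon$. Apply that lemma to $P/r$, $Q/r$ and $K=\{\rho\le r\}$, and put
$$A=\hat a,\qquad V=12r(\hat c-\hat f).$$

The quantity $\|Ph-Pa(h)\|$ is at most $r\varepsilon$ on $K$, and at most $2\rho(h)\le2\rho(h)^2/r$ outside $K$. Its Gaussian $L_2$ norm is thus at most $r\varepsilon+2c_0/r$. Theorem 2.1(i) gives $\ell(P-PA)\le\eta$. It also gives $\ell(V)\le12\kappa r\varepsilon\le\eta$.

Differentiating the Gaussian density shows that
$$\hat fh=\frac{d}{ds}\Big|_{s=0}\mathbb Ef(\gamma+sh).$$
Hence $\|\hat fh\|\le(L_0/r)\|Ph\|$ by (i). Finally, $\hat c$ takes its values in $M$, and $QA=rT\hat c$ by (ii). Therefore
$$\|QAh\|\le12r\|\hat ch\|\le\|Vh\|+12L_0\|Ph\|.\qquad\square$$

We use the lemma twice, first with $P$ Euclidean and then with $Q$ Euclidean.

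**Proposition 4.5.** *There is $\tau$ such that $\pi(Q)\le\tau\ell(Q)$ for every $n$ and every linear $Q:\mathbb R^n\to X$.*

**Proof.** Let $\tau_n\le\sqrt n$ be the best constant for a given $n$. Take $Y,L$ from Lemma 4.4 with $\eta=1/6$, and let $N$ be the codimension of $Y$.

Let $Q_0:\mathbb R^n\to X$ satisfy $\ell(Q_0)\le1$. Let $\Pi$ be the orthogonal projection onto $Q_0^{-1}(Y)$, and put $Q=Q_0\Pi$. Then $\ell(Q)\le1$ by Jensen's inequality, and $\|I-\Pi\|_{HS}\le\sqrt N$.

Choose $S$ with $\|S\|_{HS}\le1$ and $\|Qh\|\le\tau_n|Sh|$. Put $P=jS$, where $j:\mathbb R^n\to Y$ is given by (D) and is transversal to $Q$. Then $\ell(P)\le1$. Lemma 4.4 yields $A$ and $V$ with
$$\|S-SA\|_{HS}\le2\ell(P-PA)\le2\eta,\qquad\pi(V)\le\tau_n\eta.$$
Writing $Q_0=Q_0(I-\Pi)+Q(I-A)+QA$, we get
$$\|Q_0h\|\le|(I-\Pi)h|+\tau_n|(S-SA)h|+\|Vh\|+L|Sh|.$$
By (1), $\pi(Q_0)\le\sqrt N+3\eta\tau_n+L$. Taking the supremum over $Q_0$ gives $\tau_n\le2(\sqrt N+L)$, a bound independent of $n$. □

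**End of the proof of Theorem 1.1.** Proposition 4.5 gives $\sigma\le\tau\ell$ for all linear maps into $X$. For the reverse inequality, take $Y,L$ from Lemma 4.4 with $\eta=1/(2+4\tau^2)$.

Let $P:\mathbb R^n\to Y$ satisfy $\ell(P)=1$. Choose $S$ with $\|S\|_{HS}\le1$ and $\|Ph\|\le\tau|Sh|$. Put $Q=jS$, where $j:\mathbb R^n\to Y$ is given by (D) and is transversal to $P$. With $A,V$ from Lemma 4.4,
$$\|SA\|_{HS}\le2\sigma(QA)\le2\sigma(V)+2L\sigma(P)\le2\tau\eta+2L\sigma(P).$$
Consequently
$$1\le\eta+\ell(PA)\le\eta+\tau\|SA\|_{HS}\le\tfrac12+2\tau L\,\sigma(P).$$
Thus $\ell\le4\tau L\,\sigma$ for all linear maps into $Y$. By Theorem 2.2, $Y$ is Hilbertian. Since $Y$ has finite codimension, so is $X$. □

## 5. Some Consequences and an Example

**Corollary 5.1.** *A superreflexive space $X$ is Hilbertian if and only if every uniformly continuous map $B\to X$ is a uniform limit of Lipschitz maps.*

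**Proof.** Necessity follows from Kirszbraun's theorem and Lemma 3.2. Conversely, let $g$ be an equivalent norm. Proposition 3.1 gives a uniformly continuous $\varepsilon$-splitting of $(g,\|\cdot\|)$ on $B$. Any sufficiently close Lipschitz map is a $2\varepsilon$-splitting, so (c) holds. □

The space $\ell_\infty$ satisfies the hypothesis of Lemma 3.2. Superreflexivity therefore cannot simply be omitted.

**Remark 5.2.** The obstruction also applies to the epi-sum. Suppose that, for every proper lower semicontinuous convex $g$ and every $\varepsilon>0$, an $\varepsilon$-minimizer of $g(x)+\frac12\|z-x\|^2$ can be chosen as a Lipschitz function of $z\in B$. Taking indicator functions for $g$ gives (d). So $X$ is Hilbertian.

**Example 5.3.** One cannot take $\varepsilon=0$ in (b). In $\mathbb R^3$, let $g$ be the indicator function of the third coordinate axis. Let $k$ be the norm whose unit ball is the convex hull of
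$$\{\pm(\cos\theta,\sin\theta,1):0\le\theta\le\pi\}.$$
If $z=(\cos\theta,\sin\theta,0)$ and $\sin\theta\ne0$, then $m(z)=1$, and the only solution of $(\mathcal P_z)$ is $(0,0,-\operatorname{sign}\sin\theta)$. No choice of exact solutions is continuous at $(1,0,0)$.

## 6. On the Extension of Hilbert-Valued Maps

To use Corollary 5.1 in the proof of Theorem 1.2, we need a source of superreflexivity. We show that it follows from the extension property for maps into Hilbert space.

The proof combines several known devices: the use of Theorem 2.3 in metric geometry [17], Ramsey's theorem as a form of amenability [18], homology covers [2], and random walks on graphs of large girth [3], [14]. The graphs below also show that a nonsuperreflexive space has no nontrivial Markov type. To the best of my recollection, that fact was announced in a 2026 preprint of OpenAI. It motivated the construction, but it is not used and no priority is claimed for it.

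Assume that $X$ is not superreflexive. Let $\mathcal S$ be the space of compactly supported step functions on $\mathbb R$, modulo equality almost everywhere. Norm $F\in\mathcal S$ by applying the norm of Theorem 2.3 to its ordered sequence of jumps. Finite dimensional subspaces of $\mathcal S$ embed in $X$ with distortion at most $2$.

An increasing homeomorphism $\phi$ of $\mathbb R$ acts isometrically by $\phi\cdot F=F\circ\phi^{-1}$. The result depends only on the values of $\phi$ at the jump points of $F$. Merging jumps shows that
$$\|F\|\ge\Big\|\sum_{i=1}^pF(t_i)\mathbf 1_{[i,i+1)}\Big\|\tag{3}$$
whenever $t_1<\dots<t_p$ are not jump points.

Let $\Gamma$ be the free group on $\alpha,\beta$. Put $\Sigma=\{\alpha^{\pm1},\beta^{\pm1}\}$, and let $|w|$ denote reduced word length.

**Lemma 6.1.** *For every $R\in\mathbb N$ there are an action of $\Gamma$ by increasing homeomorphisms of $\mathbb R$, with $w(0)\ne0$ for $w\ne1$, and a map $y:\Gamma\to\mathcal S$ such that*
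$$y(vw)=y(v)+v\cdot y(w)\qquad(v,w\in\Gamma),\tag{4}$$
*$\|y(s)\|=1$ for $s\in\Sigma$, and $\|y(w)\|\ge|w|/4$ for $|w|\le R$.*

**Proof.** Choose four disjoint nondegenerate closed intervals $I_s\subset(0,1)$, $s\in\Sigma$, and put $J_s=I_s+\mathbb Z$. For $s=\alpha,\beta$, let $s$ act by an increasing homeomorphism that commutes with integer translations and satisfies
$$s(\mathbb R\setminus\operatorname{int}J_{s^{-1}})=J_s.$$
The same identity then holds for all $s\in\Sigma$. For a nonempty reduced word $w=s_1\cdots s_p$ it follows that
$$J_{s_1}\supset s_1J_{s_2}\supset\dots\supset s_1\cdots s_{p-1}J_{s_p},\qquad w(0)\in J_{s_1}.$$
In particular $w(0)\neq0$.

Since $\Gamma$ is free, a solution of (4) can be prescribed arbitrarily on $\alpha$ and $\beta$. For $M\in\mathbb N\cup\{\infty\}$, let $y_M$ be the solution with $y_M(s)=\mathbf 1_{J_s\cap(-M,M)}$ for $s=\alpha,\beta$. Here $y_\infty$ takes its values among the periodic step functions.

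For $s=\alpha,\beta$ we have $y_\infty(s^{-1})=\mathbf 1_{J_{s^{-1}}}-1$. Hence, if $w$ has $q$ inverse letters,
$$y_\infty(w)=\sum_{i=1}^p\mathbf 1_{s_1\cdots s_{i-1}J_{s_i}}-q.$$
This $1$-periodic function takes each of the values $-q$ and $p-q$ on some open interval.

Elements of length at most $R$ move points by at most some constant $c_R$. For $|w|\le R$, the functions $y_M(w)$ and $y_\infty(w)$ therefore agree on $(-M+c_R,M-c_R)$. Fix a finite $M>2c_R+2$. In this interval there are $2M+1$ points, none a jump point, at which $y_M(w)$ takes successively the values $-q,\,p-q,\,-q,\dots,-q$.

Put $\chi_M=\sum_{i=1}^M\mathbf 1_{[2i,2i+1)}$. Applying (3) to all these points, and then to the first one alone, gives
$$\|y_M(w)\|\ge\|p\chi_M-q\mathbf 1_{[1,2M+2)}\|,\qquad\|y_M(w)\|\ge\|q\mathbf 1_{[1,2M+2)}\|.$$
Thus $2\|y_M(w)\|\ge p\|\chi_M\|$. Also $\|y_M(s)\|=\|\chi_{2M}\|\le2\|\chi_M\|$ for $s\in\Sigma$. Take $y=y_M/\|\chi_{2M}\|$. □

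By a *labelled graph* we mean a finite graph whose oriented edges carry labels in $\Sigma$, subject to two rules. Opposite orientations $e,\bar e$ have inverse labels, and at most one edge with a given label leaves each vertex. The *defect* of the graph is the proportion of pairs (vertex, label) for which no such edge exists. The labels along a path without backtracking form a reduced word.

**Lemma 6.2.** *For every integer $R\ge2$ and every $\delta>0$ there is a labelled graph $G$ of defect at most $\delta$, with no cycle of length at most $R$, and there are unit vectors $y_e\in\mathcal S$ with $y_{\bar e}=-y_e$, such that*
$$\|y_{e_1}+\dots+y_{e_p}\|\ge p/4$$
*for every path $e_1,\dots,e_p$ without backtracking and with $p\le R$.*

**Proof.** Take $y$ from Lemma 6.1. Let $D_0$ consist of $0$ and the jump points of the functions $y(s)$, $s\in\Sigma$. Put
$$D=\bigcup_{|w|\le R}wD_0,\qquad D_s=D\cap s^{-1}D.$$
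Let $\mathcal F$ be the set of finite subsets of $\mathbb N$. To each strictly increasing map $\phi:D\to\mathbb N$ associate
$$\Delta_\phi=\big(e_{\phi(sD_s)}-e_{\phi(D_s)}\big)_{s=\alpha,\beta}\in\ell_1(\mathcal F)\oplus_1\ell_1(\mathcal F).$$

Let $\psi_\alpha,\psi_\beta$ be bounded functions on $\mathcal F$, and let $\eta>0$. By Ramsey's theorem, there is an infinite subset of $\mathbb N$ on whose subsets of cardinality $\operatorname{card}D_s$ the function $\psi_s$ oscillates by at most $\eta$, for both values of $s$. If $\phi$ takes its values in that set, then $|\langle\psi,\Delta_\phi\rangle|\le2\eta$. By the Hahn–Banach theorem, $0$ lies in the closed convex hull of the $\Delta_\phi$.

Using rational coefficients and allowing repetitions, we obtain a finite family $(\phi_v)_{v\in\mathcal V}$ for which the mean of the $\Delta_{\phi_v}$ has norm at most $\delta$. For each $s=\alpha,\beta$ there is consequently an injection $v\mapsto v'$ into $\mathcal V$, defined on a proportion at least $1-\delta$ of $\mathcal V$, with $\phi_{v'}(D_s)=\phi_v(sD_s)$. All the maps involved are increasing, so
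$$\phi_{v'}=\phi_v\circ s\quad\text{on }D_s.\tag{5}$$
Draw an edge with label $s$ from $v$ to $v'$. The opposite edge satisfies (5) with label $s^{-1}$. This defines a labelled graph $G$ of defect at most $\delta$.

Consider a path $v_0,\dots,v_p$ with labels $s_1,\dots,s_p$, where $p\le R$. Iterating (5) gives
$$\phi_{v_i}=\phi_{v_0}\circ s_1\cdots s_i\quad\text{on }D_0.\tag{6}$$
If the word is reduced and nonempty, evaluation at $0$ shows that $v_p\ne v_0$. So $G$ has no cycle of length at most $R$, and in particular no loop or multiple edge.

Extend each $\phi_v$ to an increasing homeomorphism of $\mathbb R$. If $e$ leaves $v$ with label $s$, put $y_e=\phi_v\cdot y(s)$. By (4) and (6), the sum of the $y_e$ along the path above is $\phi_{v_0}\cdot y(s_1\cdots s_p)$. This gives both $y_e+y_{\bar e}=0$ and the required estimate. □

**Theorem 6.3.** *Let $X$ be a real Banach space. Suppose there is $\lambda$ such that, for all finite $A\subset A'\subset X$, every $f:A\to\ell_2$ extends to $A'$ with Lipschitz constant at most $\lambda\operatorname{Lip}(f)$. Then $X$ is superreflexive.*

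**Proof.** Suppose not. Fix an integer $r\ge2$, and put $n=r^2$ and $R=r^3$. Take $G$ from Lemma 6.2 with $\delta=1/(8n)$.

*A piece of the homology cover.* Let $\mathcal E$ be the set of edges labelled $\alpha$ or $\beta$. For $e\in\mathcal E$, let $[e]$ be the corresponding basis vector of $\mathbb R^{\mathcal E}$, and put $[\bar e]=-[e]$. Let $\Lambda:\mathbb R^{\mathcal E}\to\mathcal S$ be the linear map with $\Lambda[e]=y_e$.

Define a labelled graph $G'$ with vertex set $\mathcal V\times\{1,\dots,8n\}^{\mathcal E}$. For each oriented edge $e$ from $v$ to $v'$, join $(v,\xi)$ to $(v',\xi+[e])$ whenever both are vertices, using the label of $e$. The defect of $G'$ is at most $1/(4n)$.

Suppose $(v,\xi)$ and $(v',\xi')$ lie in the same component of $G'$. Then $\xi'-\xi$ is an integer flow in $G$ carrying one unit from $v$ to $v'$. If $p=|\xi'-\xi|^2\le R$, its support has at most $R$ edges and is therefore a forest. The flow is then that of a simple path, possibly empty, whose length is $p$. Thus $\xi$ determines the vertex within its component, and
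$$\|\Lambda(\xi'-\xi)\|\ge\tfrac14|\xi'-\xi|^2\qquad\text{if }|\xi'-\xi|^2\le R.\tag{7}$$

Identify each component with a subset of $Z=\Lambda(\mathbb R^{\mathcal E})\oplus_1\ell_2(\mathcal E)$ by $(v,\xi)\mapsto z=(\Lambda\xi,\xi)$. Adjacent vertices are at distance $2$. By Theorem 2.3 and (D), $Z$ embeds in $X$ with distortion at most $12$. So $Z$ has the extension property of the statement with constant $\mu=12\lambda$.

*A Hilbert-valued map.* The Gaussian kernel is positive definite. Hence there is a map $f$ from the vertices of $G'$ into $\ell_2$ with
$$|f(v,\xi)-f(v',\xi')|^2=rn\,(1-e^{-p/n}),\qquad p=|\xi-\xi'|^2.$$
Within each component,
$$|f(z)-f(z')|\le r+\|z-z'\|.\tag{8}$$
Indeed, for $p\le R$ the left side is at most $\sqrt{rp}\le r+p/4$, and (7) applies. For $p>R$ it is at most $\sqrt{rn}=\sqrt R\le|\xi-\xi'|$.

In each component choose a maximal $r$-separated subset. By (8), $f$ is $2$-Lipschitz on it. Extend this restriction to the component. We obtain a map $F$ on the vertices of $G'$ which is $2\mu$-Lipschitz on each component and satisfies
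$$|F-f|\le(2\mu+2)r.$$

*The random walk.* Start at a uniformly chosen vertex $\omega_0$ of $G'$. At step $i$, choose $s_i\in\Sigma$ uniformly and independently. Follow the edge with this label if it exists, and otherwise stay put. Call the resulting vertex $\omega_i$.

The transition matrix is symmetric. Diagonalizing it and using $1-x^n\le n(1-x)$ on $[-1,1]$, we get
$$\mathbb E|F(\omega_n)-F(\omega_0)|^2\le n\,\mathbb E|F(\omega_1)-F(\omega_0)|^2\le16\mu^2n.$$
Therefore
$$\big(\mathbb E|f(\omega_n)-f(\omega_0)|^2\big)^{1/2}\le(8\mu+4)r.\tag{9}$$

On the other hand, the word $w=s_1\cdots s_n$ satisfies $\mathbb E|w|\ge n/2$, because each letter increases the reduced length with probability at least $3/4$. By stationarity, the probability that the walk ever stays put is at most $1/4$.

If it never stays put, its projection to $G$ reduces to a simple path of length $|w|\le n$. The $\xi$-coordinates of $\omega_0$ and $\omega_n$ are then at squared distance $|w|$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
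$$\mathbb E|f(\omega_n)-f(\omega_0)|^2\ge\frac r2\Big(\frac n2-\frac n4\Big)=\frac{r^3}8.$$
This contradicts (9) for large $r$. □

## 7. The Spaces in which Kirszbraun's Theorem Holds up to a Constant

We use one standard compactness observation. Under (K), a Lipschitz map $f$ from an arbitrary nonempty set $A\subset X$ into $X$ has an extension $X\to X^{**}$ with constant at most $\lambda\operatorname{Lip}(f)$. To obtain it, extend $f|_{A\cap A'}$ to each finite set $A'$ containing a fixed point of $A$, and take a pointwise weak* cluster point as $A'$ increases.

**Proof of Theorem 1.2.** Hilbertian spaces satisfy (K) by Kirszbraun's theorem. If $X^{**}$ is injective, it is complemented in some $\ell_\infty(I)$. A map $A\to X$ then extends to $A'\to X^{**}$ by coordinatewise extension followed by the projection. The principle of local reflexivity [12] gives an operator of norm at most $2$ from the span of the finitely many values into $X$, fixing those that lie in $X$. This proves (K).

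Conversely, let $X$ satisfy (K). We may assume that $X$ is infinite dimensional.

*Case 1: $X$ does not contain $\ell_1^n$ uniformly.* A map from a finite set into $\ell_2$ takes its values in a finite dimensional subspace. By Theorem 2.1(ii) and (K), the hypothesis of Theorem 6.3 therefore holds with constant $\kappa\lambda$. Hence $X$ is superreflexive.

In particular $X^{**}=X$, so the compactness observation gives the hypothesis of Lemma 3.2. By that lemma and Corollary 5.1, $X$ is Hilbertian.

*Case 2: $X$ contains $\ell_1^n$ uniformly.* This case is linear in nature; compare [6]. By the compactness observation and Theorem 2.4, every operator from a subspace of $\ell_1^n$ into $X$ extends to an operator $\ell_1^n\to X^{**}$, with its norm multiplied by at most $2\lambda$.

Embed $X$ isometrically in $\ell_\infty(I)$, and let $Z\subset\ell_\infty(I)$ be finite dimensional. Choose a surjection $q:\ell_1^n\to Z$ of norm at most $1$ such that each $z\in Z$ has a preimage of norm at most $2\|z\|$. The restriction of $q$ to $q^{-1}(Z\cap X)$ takes its values in $X$. Its extension to $\ell_1^n$ vanishes on $\ker q$. It therefore induces an operator $T_Z:Z\to X^{**}$ of norm at most $4\lambda$ which is the identity on $Z\cap X$.

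A pointwise weak* cluster point of the $T_Z$ is an operator $T:\ell_\infty(I)\to X^{**}$ which is the identity on $X$. Composing $T^{**}$ with the canonical projection $X^{****}\to X^{**}$ shows that $X^{**}$ is complemented in the injective space $\ell_\infty(I)^{**}$. Thus $X^{**}$ is injective, and $X$ is an $\mathcal L_\infty$-space. □

## References

[1] P. V. Al'brecht: Orders of moduli of continuity of operators of almost best approximation, Mat. Sb. 185, 9 (1994) 3–28.

[2] G. Arzhantseva, E. Guentner, J. Špakula: Coarse non-amenability and coarse embeddings, Geom. Funct. Anal. 22 (2012) 22–36.

[3] K. Ball: Markov chains, Riesz transforms and Lipschitz maps, Geom. Funct. Anal. 2 (1992) 137–172.

[4] Y. Benyamini, J. Lindenstrauss: Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., 2000.

[5] A. Brunel, L. Sucheston: On J-convexity and some ergodic super-properties of Banach spaces, Trans. Amer. Math. Soc. 204 (1975) 79–90.

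[6] J. M. F. Castillo, A. Plichko: Banach spaces in various positions, J. Funct. Anal. 259 (2010) 2098–2138.

[7] M. de Jeu, M. Messerschmidt: A strong open mapping theorem for surjections from cones onto Banach spaces, Adv. Math. 259 (2014) 43–66.

[8] T. Figiel, N. Tomczak-Jaegermann: Projections onto Hilbertian subspaces of Banach spaces, Israel J. Math. 33 (1979) 155–171.

[9] W. B. Johnson, J. Lindenstrauss: Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984) 189–206.

[10] S. Kwapień: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972) 583–595.

[11] J. Lindenstrauss: On nonlinear projections in Banach spaces, Michigan Math. J. 11 (1964) 263–287.

[12] J. Lindenstrauss, H. P. Rosenthal: The $\mathcal L_p$ spaces, Israel J. Math. 7 (1969) 325–349.

[13] J. Lindenstrauss, L. Tzafriri: On the complemented subspaces problem, Israel J. Math. 9 (1971) 263–269.

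[14] N. Linial, A. Magen, A. Naor: Girth and Euclidean distortion, Geom. Funct. Anal. 12 (2002) 380–394.

[15] M. Messerschmidt: A pointwise Lipschitz selection theorem, arXiv:1611.08435.

[16] A. Naor: A phase transition phenomenon between the isometric and isomorphic extension problems for Hölder functions between $L_p$ spaces, Mathematika 48 (2001) 253–271.

[17] M. I. Ostrovskii, B. Randrianantoanina: A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces, J. Funct. Anal. 273 (2017) 598–651.

[18] V. Pestov: On free actions, minimal flows, and a problem by Ellis, Trans. Amer. Math. Soc. 350 (1998) 4149–4165.

[19] G. Pisier: Holomorphic semi-groups and the geometry of Banach spaces, Ann. of Math. 115 (1982) 375–392.

[20] G. Pisier: The Volume of Convex Bodies and Banach Space Geometry, Cambridge Univ. Press, 1989.

[21] S. O. Schönbeck: Extension of nonlinear contractions, Bull. Amer. Math. Soc. 72 (1966) 99–101.

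[22] S. Traoré, M. Volle: On the level sum of two convex functions on Banach spaces, J. Convex Anal. 3 (1996) 141–151.
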